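# Stochastic Bayesian Optimization with Unknown Context Distribution via Thompson Sampling: The Exact $\sqrt T$ Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) is often applied to functions that depend on a random context, which the decision maker observes but cannot choose. We study the maximization of the expectation over an unknown context distribution, under a Gaussian process prior. Huang, Song, Xue and Qian (2024) bounded the Bayesian cumulative regret by $O(\sqrt{T\gamma_T\log T}+T^{(2+D_c)/(4+D_c)})$, where $\gamma_T$ is the maximum information gain and $D_c$ is the context dimension. We prove that Thompson sampling with the empirical context distribution has Bayesian cumulative regret $O(\sqrt T)$, with no logarithmic factor. The bound holds in every dimension, uniformly over all context distributions, for the squared exponential kernel and for Matérn kernels of every smoothness. A lower bound shows that this order is optimal. The upper bound also improves the known rates for BO without contexts. For general kernels, we remove the second term of the earlier bound.

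## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by placing a Gaussian process (GP) prior on it and letting the posterior guide the queries. Its guarantees are usually expressed through the maximum information gain $\gamma_T$ (Srinivas et al. 2010).

In applications such as inventory control and portfolio selection, the outcome also depends on a context drawn by the environment. Huang et al. (2024) studied the case where the context distribution is continuous and unknown, and the goal is to maximize the expected outcome. Their algorithm SBO-KDE combines upper confidence bounds (UCB) with kernel density estimation. For a twice differentiable density in $D_c$ dimensions, their main theorem bounds the Bayesian cumulative regret (BCR) by
$$O\big(\sqrt{T\gamma_T\log T}+T^{(2+D_c)/(4+D_c)}\big).\tag{1}$$

Both terms deteriorate with the dimension. The second is at least $T^{3/5}$. For a Matérn kernel of smoothness $\nu$ on a joint space of dimension $D$, the first is $\tilde O(T^{(\nu+D)/(2\nu+D)})$. Later work has improved each source of error in related settings. However, the exact order of the BCR has remained open even for the squared exponential (SE) kernel without contexts.

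In this paper, we determine this order. Our algorithm, SBO-TS, maximizes the average of a posterior sample over past contexts. For SE kernels and all Matérn kernels, we prove that its BCR is at most $C\sqrt T$, where $C$ does not depend on the context distribution. That distribution need not have a density. We also prove that no algorithm has a smaller order in the worst case over distributions, even if it is told the distribution. Finally, for every kernel allowed by Huang et al., SBO-TS satisfies (1) without the second term.

## 2 Background

### 2.1 Bayesian Optimization

Let $\mathcal X\subset[0,1]^d$ and $\mathcal C\subset[0,1]^{D_c}$ be nonempty compact sets of decisions and contexts. Write $z=(x,c)$ and $D=d+D_c$. The case $D_c=0$ is ordinary BO. The objective is $f\sim\mathcal{GP}(0,k)$. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$, with norm $\|\cdot\|$, and let $k_z=k(z,\cdot)$.

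The data are $\mathcal D_{t-1}=\{(z_s,y_s)\}_{s<t}$, where $y_s=f(z_s)+\epsilon_s$ and the $\epsilon_s$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The posterior is a GP with covariance $\langle k_z,\Lambda_tk_{z'}\rangle$, where
$$\Lambda_t=\Big(\mathrm{Id}+\sigma^{-2}\sum_{s<t}k_{z_s}\otimes k_{z_s}\Big)^{-1}.$$
For $v\in\mathcal H$, the ridge regression identity gives
$$\|v\|_t^2:=\langle v,\Lambda_tv\rangle=\min_{w}\Big\{\Big\|v-\sum_{s<t}w_sk_{z_s}\Big\|^2+\sigma^2\sum_{s<t}w_s^2\Big\}\le\|v\|^2.\tag{2}$$
The maximum information gain is $\gamma_T=\max_{z_1,\dots,z_T}\frac12\log\det(\mathrm{Id}+\sigma^{-2}[k(z_s,z_t)]_{s,t\le T})$.

### 2.2 Stochastic Bayesian Optimization

In round $t$, the decision maker chooses $x_t$ and then observes $c_t$ and $y_t$. The context $c_t$ has an unknown law $P$ and is independent of $f$, $x_t$, the past and the noise. For a distribution $Q$ on $\mathcal C$, put
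$$F_Q(x)=\int f(x,c)\,Q(dc).$$
The regret in round $t$ is $r_t=\max_{\mathcal X}F_P-F_P(x_t)$. Three lines of work are closest to ours.

**Unknown context distributions.** Besides (1), there are guarantees for objectives of bounded RKHS norm. Kirschner et al. (2020) treat finite context sets. Micheli et al. (2025) use the empirical distribution of continuous contexts and obtain $\tilde O(\sqrt T)$ regret for the SE kernel. Ramazyan and Derkach (2026) report $O(\gamma_T\sqrt T)$ for an ensemble method. These results concern a different model, since SE and Matérn sample paths lie outside the RKHS.

**High-probability bounds without contexts.** Scarlett (2018) obtained $O(\sqrt{T\log T})$ for smooth priors in one dimension. Iwazaki (2025) and Takeno and Iwazaki (2026) obtained, in any dimension, $O(\sqrt T\log T)$ for the SE kernel and $\tilde O(\sqrt T)$ for Matérn kernels with $\nu>2$. These bounds involve sample path constants whose tails are not controlled, so they do not bound the BCR. Iwazaki (2025) lists the extension to expected regret as an open direction.

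**Expected regret without contexts.** The standard bound for Thompson sampling is $\tilde O(\sqrt{T\gamma_T})$ (Russo and Van Roy 2014). For Brownian motion, Wang, Tan and Scarlett (2022) proved $O(\sqrt T\log T)$. For the SE kernel, a recent preprint (PW-UCB 2026) places the optimal BCR between $\Omega(\sqrt T)$ and $O(\sqrt T\log\log T)$, and asks whether the last factor can be removed. Theorem 1 below removes it.

### 2.3 Empirical Kernel Mean Embedding

We represent a context distribution by its kernel mean, as Kirschner and Krause (2019) do. Put
$$\Phi_Q(x)=\int k_{(x,c)}\,Q(dc),\qquad \zeta(Q)=\sup_{x\in\mathcal X}\|\Phi_Q(x)-\Phi_P(x)\|.$$
The posterior standard deviation of $F_Q(x)$ is $\|\Phi_Q(x)\|_t$.

**Assumption 1.** We have $k(z,z)\le1$ and $\|k_z-k_{z'}\|\le L|z-z'|^\alpha$ for some $L>0$ and $\alpha\in(0,1]$.

Under this assumption $f$ has a continuous version, which we always use. The derivative condition of Huang et al. implies Assumption 1 with $\alpha=1$, because $\|k_z-k_{z'}\|^2=\mathbb E(f(z)-f(z'))^2$.

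Let $\hat P_n$ be the empirical distribution of $c_1,\dots,c_n$. The following standard estimate, proved in Appendix A.1, takes the place of density estimation.

**Lemma 1.** *Under Assumption 1, for each $m\ge1$ there is a constant $C_m$, independent of $P$ and $n$, such that*
$$\mathbb E\,\zeta(\hat P_n)^m+\mathbb E\sup_{\mathcal X}|F_{\hat P_n}-F_P|^m\le C_mn^{-m/2}.$$

## 3 Stochastic Bayesian Optimization with Thompson Sampling

We first present the algorithm and its upper bounds, and then the lower bound.

### 3.1 SBO-TS

Algorithm 1 draws a function from the posterior in line 3 and maximizes its average under a reference distribution $Q$ in line 4. The posterior uses all the data. The reference distribution is refreshed in line 6 only when the sample size doubles, so the target $F_Q$ stays fixed over long blocks of rounds. Throughout, ties between maximizers are broken lexicographically.

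> **Algorithm 1: SBO-TS**
>
> 1. Let $\mathcal D_0=\emptyset$ and let $Q$ be any distribution on $\mathcal C$.
> 2. **for** $t=1,2,\dots$ **do**
> 3. &emsp;Draw $\tilde f_t$ from the posterior given $\mathcal D_{t-1}$.
> 4. &emsp;Choose $x_t=\arg\max_{x\in\mathcal X}\int\tilde f_t(x,c)\,Q(dc)$.
> 5. &emsp;Observe $c_t$ and $y_t$, and form $\mathcal D_t$.
> 6. &emsp;If $t\in\{1,2,4,8,\dots\}$, set $Q=\hat P_t$.
> 7. **end for**

We use the same criterion as Huang et al.

**Definition 1 (BCR).** $\mathrm{BCR}(T)=\mathbb E\sum_{t=1}^Tr_t$. The expectation covers $f$, the contexts, the noise and the algorithm's randomness.

**Assumption 2.** The kernel is stationary on $\mathbb R^D$, with $k(z,z)\le1$ and
$$k(z,z')=\iint e^{i\omega\cdot(x-x')+i\xi\cdot(c-c')}S(\omega,\xi)\,d\omega\,d\xi .$$
Its spectral density $S$ satisfies one of two conditions.

- **(M)** $S(\omega,\xi)\asymp(1+|\omega|^2+|\xi|^2)^{-\nu-D/2}$ for some $\nu>0$.
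- **(S)** $S$ is bounded below by a positive constant near the origin and has a finite moment of some order greater than four.

Here $\asymp$ means equality up to positive constant factors. Condition (M) covers all Matérn kernels, and (S) covers the SE and rational quadratic kernels, with arbitrary lengthscales. Either condition implies Assumption 1.

**Theorem 1.** *Under Assumption 2, there is a constant $C$, depending only on $k,\sigma,d,D_c$, such that SBO-TS satisfies*
$$\mathrm{BCR}(T)\le C\sqrt T$$
*for all $\mathcal X$, $\mathcal C$, $P$ and $T\ge1$. When $D_c=0$, the algorithm is ordinary GP Thompson sampling, and moreover $\mathbb E\,r_t\le C/\sqrt t$ for every $t$.*

The proof rests on a geometric property of the prior. Partition $[0,1]^d$ into $2^{jd}$ dyadic cubes, nested as $j\ge0$ increases. Let $\mathcal I_j$ consist of their nonempty intersections with $\mathcal X$, which we call cells. Given $Q$, put
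$$\Delta(x)=\max_{\mathcal X}F_Q-F_Q(x),\qquad N_j(\eta)=\#\{I\in\mathcal I_j:\ \Delta(x)\le\eta\text{ for some }x\in I\}.$$

**Proposition 1.** *Under Assumption 2, there are $q\in\mathbb N$, $\alpha\in(0,1]$ and $\kappa,C>0$, depending only on $k,d,D_c$, with the following property. For every $Q$ there are positive numbers $a_j\downarrow0$ such that, for all $j\ge0$:*

*(i) Each $I\in\mathcal I_j$ has a subspace $V_I\subset\mathcal H$ of dimension at most $q$ for which the component $R_I(x)$ of $\Phi_Q(x)$ orthogonal to $V_I$ satisfies*
$$\|R_I(x)\|\le Ca_j,\qquad\|R_I(x)-R_I(x')\|\le Ca_j(2^j|x-x'|)^\alpha\qquad(x,x'\in I).$$

*(ii) $\mathbb E N_j(\lambda a_j)\le C\lambda^\kappa$ for all $\lambda\ge1$.*

Thus, at every accuracy, the near-optimal region consists on average of boundedly many cells, and on each of them the model has bounded dimension. Counting near-optimal cells is the idea behind the zooming dimension (Kleinberg, Slivkins and Upfal 2008). Grill, Valko and Munos (2018) bounded such a count for Brownian motion. Our fields need not be Markov, so we use Gaussian shifts, a tool familiar from persistence problems (Molchan 1999). Raising a bump on a near-optimal cell moves the maximizer close to it, while lowering the bump leaves the cell near-optimal at a coarser accuracy. Together these give a contraction across scales.

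We sketch how Theorem 1 follows. The details are in Appendices A.2 and A.3.

1. If the regret is small, part (ii) forces the posterior law of the maximizer onto few cells.
2. Thompson sampling draws its queries from this law. By part (i), they then determine the value at the maximizer accurately.
3. Consequently, a bound $B/\sqrt i$ on the regret in the $i$th round of a block implies the bound $CB^{1/(1+b)}/\sqrt i$ for some $b>0$. Hence the best such $B$ is bounded.

No union bound over all cells or rounds is taken, which is why no logarithm remains. For finitely many arms, a bound without logarithms was proved by Bubeck and Liu (2013).

Without Assumption 2, the same algorithm still improves on (1). The proof combines Lemma 1 with the argument of Russo and Van Roy (2014).

**Theorem 2.** *Under Assumption 1, SBO-TS satisfies $\mathrm{BCR}(T)\le C\sqrt{T(1+\gamma_T)\log(2T)}$, with $C$ independent of $P$ and $T$.*

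### 3.2 Optimality of the Rate

Lower bounds of order $\sqrt T$ are known for smooth priors without contexts (Scarlett 2018; Shekhar and Javidi 2021; PW-UCB 2026). The next theorem allows observed contexts and rough priors.

**Theorem 3.** *Let $\mathcal X=[0,1]^d$ with $d\ge1$, and let Assumption 2 hold in one of the following forms:*

- *(a) (S) holds and $P$ is arbitrary;*
- *(b) (M) holds, $P$ has a square-integrable density, and $\nu+D_c/2\ne2$;*
- *(c) (M) holds, $P$ is a point mass, and $\nu\ne2$.*

*Then there is $\delta_0>0$ such that every algorithm, even one that knows $P$, has $\mathrm{BCR}(T)\ge\delta_0\sqrt T$ for all $T\ge1$.*

If $\mathcal C=[0,1]^{D_c}$ with $D_c\ge1$, every kernel in Assumption 2 falls under one of these cases for some $P$. Therefore
$$\inf_{\text{algorithms}}\ \sup_P\ \mathrm{BCR}(T)=\Theta(\sqrt T).$$
The proof, in Appendix A.4, perturbs $f$ in a direction chosen after the data are seen. If the regret were too small, the data could not rule out this perturbation, although it makes a typical query suboptimal.

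## 4 Conclusion

We have shown that the optimal Bayesian cumulative regret for stochastic BO with SE and Matérn priors has order $\sqrt T$. Thompson sampling attains it without knowledge of the context distribution or the horizon.

The study is theoretical and assumes exact posterior sampling and maximization. Our constants may grow very quickly with the dimension. The upper bound covers every $P$, whereas for Matérn kernels with $\nu\le2$ the lower bound covers only the distributions in Theorem 3. Sharp constants and the optimal rate for each individual $P$ remain open.

## Appendix A: Detailed Proofs

The constant $C$ may change from line to line. In A.1–A.3 it depends only on $k,\sigma,d,D_c$. We write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and fix a point $x_I$ in each cell $I$. When $Q$ is fixed, we write $F=F_Q$ and $\Phi=\Phi_Q$, and $X$ denotes the maximizer of $F$.

### A.1 Standard Tools and the Empirical Error

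We use three published facts.

**(T1) Dudley's bound and Gaussian concentration** (Adler and Taylor 2007). Let $G$ be a continuous centered GP on a subset of a cube of side $h$. Suppose that $G(x)$ has standard deviation at most $a$, and $G(x)-G(x')$ has standard deviation at most $a(|x-x'|/h)^\alpha$. Then $\mathbb P(\sup|G|>ua)\le Ce^{-u^2/C}$ for $u>0$, where $C$ depends only on $\alpha$ and the dimension. In particular, $\mathbb Ee^{\sup|f|}\le C$.

**(T2) The Cameron–Martin theorem** (Bogachev 1998). If $\psi$ has norm $R<\infty$ in the RKHS of a GP $G$, then $G+\psi$ and $G$ have equivalent laws, and
$$\mathbb P(G+\psi\in A)\le e^{R^2/2}\,\mathbb P(G\in A)^{1/2}.$$
If $G$ is centered and $\psi=\operatorname{Cov}(G(\cdot),G(x_0))$, the density is $\exp(G(x_0)-\frac12\operatorname{Var}G(x_0))$. If $G$ is stationary with spectral density $S$, then $R^2\le C\int|\hat\psi|^2/S$.

**(T3) Bernstein's inequality in Hilbert space** (Pinelis 1994, Theorem 3.4). Suppose that martingale differences have norm at most $A$, and that their conditional second moments sum to at most $V$. Then the norm of their sum exceeds $u$ with probability at most $2\exp(-u^2/(2V+2Au/3))$.

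**Proof of Lemma 1.** It suffices to treat $m>\max(2,d/\alpha)$. For centered i.i.d. variables in a Hilbert space, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\frac1n\sum_{i\le n}U_i\Big\|_{L^m}\le C_mn^{-1/2}\|U_1\|_{L^m}.$$
Let $Z$ be either $\Phi_{\hat P_n}-\Phi_P$ or $F_{\hat P_n}-F_P$. In the second case, apply the inequality conditionally on $f$ and then use Gaussian moments. In both cases,
$$\|Z(x)\|_{L^m}\le C_mn^{-1/2},\qquad\|Z(x)-Z(x')\|_{L^m}\le C_mn^{-1/2}|x-x'|^\alpha.$$
Join each $x_I$ to the chosen point of its parent cell. The largest of the at most $2^{jd}$ increments at level $j$ has $L^m$ norm at most $C_mn^{-1/2}2^{j(d/m-\alpha)}$. Summing over $j$ and using continuity proves the lemma. ∎

### A.2 Geometry of the Near-Optimal Region

This part proves Proposition 1. Let $\varphi_Q$ be the characteristic function of $Q$. The field $F$ is stationary on $\mathbb R^d$, with covariance $k_Q(x-x')$ and spectral density
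$$S_Q(\omega)=\int S(\omega,\xi)|\varphi_Q(\xi)|^2\,d\xi.$$

**Choice of scales.** Under (S), take $a_j=4^{-j}$. Under (M), put $\bar\nu=\nu+D_c/2$ and take $a_j=a(2^j)$, where
$$a(r)^2=r^d\int(r^2+|\xi|^2)^{-\nu-D/2}|\varphi_Q(\xi)|^2\,d\xi\qquad(r\ge1).$$
For $D_c=0$, this reads $a(r)=r^{-\nu}$. Uniformly in $Q$, we have
$$S_Q(\omega)\asymp\langle\omega\rangle^{-d}a(\langle\omega\rangle)^2,\qquad (r/r')^{\bar\nu}\le\frac{a(r')}{a(r)}\le(r/r')^{\nu}\quad(1\le r\le r').\tag{3}$$
The first relation is immediate from (M). The lower bound on the ratio holds because
$$r^{2\bar\nu}a(r)^2=\int(1+|\xi|^2/r^2)^{-\nu-D/2}|\varphi_Q(\xi)|^2\,d\xi\tag{4}$$
is nondecreasing in $r$. For the upper bound, rescaling $\xi$ gives
$$r^{2\nu}a(r)^2=\iint H(r(c-c'))\,Q(dc)\,Q(dc'),$$
where $H$ is the Fourier transform of $(1+|\xi|^2)^{-\nu-D/2}$. That function is a positive mixture of centered isotropic Gaussians. Hence $H$ is radially nonincreasing, and $r^{2\nu}a(r)^2$ is nonincreasing.

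**Proof of part (i).** Under (M), fix an integer $\ell>\bar\nu$ and $0<\alpha<\min(\nu,1)$. Under (S), take $\ell=2$ and $\alpha=1$. Let $r=2^j$.

The map $\Phi(x)\mapsto e^{i\omega\cdot x}$ identifies the closed span of $\{\Phi(x):x\in\mathbb R^d\}$ isometrically with the Hermitian functions in $L^2(S_Q)$. Let $V_I$ be spanned by
$$(i\omega)^{\mathbf n}e^{i\omega\cdot x_I}\mathbf 1\{|\omega|\le r\},$$
where $\mathbf n$ ranges over multi-indices of degree less than $\ell$. Its dimension is at most $q=\ell^d$.

Approximate $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $\ell-1$ at $x_I$ when $|\omega|\le r$, and by zero otherwise. This approximation lies in $V_I$. Put $e(\omega)=\min\{(|\omega|/r)^\ell,(|\omega|/r)^\alpha\}$. For $x,x'\in I$, the error $E_x$ satisfies
$$|E_x(\omega)|\le Ce(\omega),\qquad|E_x(\omega)-E_{x'}(\omega)|\le Ce(\omega)(r|x-x'|)^\alpha.$$
Since $R_I(x)$ is the projection of $E_x$ onto $V_I^\perp$, it suffices to show that $\int e^2S_Q\le Ca_j^2$. Under (S), this follows from $e(\omega)\le|\omega|^2/r^2$. Under (M), (3) bounds the integral by
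$$Ca_j^2\Big(\int_{|\omega|\le r}(\langle\omega\rangle/r)^{2\ell-2\bar\nu}\langle\omega\rangle^{-d}d\omega+\int_{|\omega|>r}(|\omega|/r)^{2\alpha-2\nu}|\omega|^{-d}d\omega\Big)\le Ca_j^2.\qquad∎$$

**Proof of part (ii) under (M).** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. For $I\in\mathcal I_j$, let $o_I$ be the center of its cube and let $I^+=o_I+2^{-j}[-1,1]^d$. By (3) and (T2), the squared norm of $\chi(2^j(\cdot-o_I))$ in the RKHS of $F$ is at most
$$Ca_j^{-2}\int|\hat\chi(\omega)|^2\langle\omega\rangle^{d+2\bar\nu}d\omega\le C_0^2a_j^{-2}$$
for a constant $C_0\ge1$.

Put $\eta_j=a_j/C_0$ and $\psi=\eta_j\chi(2^j(\cdot-o_I))$. Since $\psi$ has norm at most one, $k_Q(x-x')-\psi(x)\psi(x')$ is positive semidefinite. We may therefore realize
$$F=G+Y\psi,$$
where $Y\sim\mathcal N(0,1)$ is independent of the continuous GP $G$.

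Let $A_I(\eta)$ be the set of continuous functions on $\mathcal X$ that come within $\eta$ of their maximum at some point of $I$. Every $g\in A_I(\eta_j)$ has two properties.

- All maximizers of $g+2\psi$ lie in $I^+$. Indeed, this function reaches $\max g+\eta_j$ on $I$ and is at most $\max g$ outside $I^+$.
- For $u>0$, we have $g-u\psi\in A_I((1+u)\eta_j)$, because $0\le\psi\le\eta_j$.

Split the event $\{F\in A_I(\eta_j)\}$ according to whether $Y\le u$, and condition on $G$. The standard normal density $\phi$ satisfies
$$\phi(y)\le e^{2u+2}\phi(y+2)\quad(y\le u),\qquad\phi(y)\le e^{-u^2/2}\phi(y-u)\quad(y>u).$$
Changing variables to $y+2$ in the first part and $y-u$ in the second gives
$$\mathbb P(F\in A_I(\eta_j))\le e^{2u+2}\,\mathbb P(X\in I^+)+e^{-u^2/2}\,\mathbb P\big(F\in A_I((1+u)\eta_j)\big).$$
Each point lies in at most $3^d$ of the sets $I^+$. Summing over $I$, with $n_j=\mathbb EN_j(\eta_j)$, we obtain
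$$n_j\le3^de^{2u+2}+e^{-u^2/2}\,\mathbb EN_j((1+u)\eta_j).\tag{5}$$

By (3), $2^{l\nu}\eta_j\le\eta_{j-l}$ for $0\le l\le j$. A cell of level $j-l$ contains at most $2^{ld}$ cells of level $j$, so
$$\mathbb EN_j(2^{l\nu}\eta_j)\le2^{ld}n_{j-l}.\tag{6}$$
For $l>j$, the left side is at most $2^{ld}$.

Fix $l\ge1$ so large that $u=2^{l\nu}-1$ satisfies $2^{ld}e^{-u^2/2}\le\frac12$. Then (5) and (6) give $n_j\le C+\frac12n_{j-l}$ for $j\ge l$, while $n_j\le2^{ld}$ for $j<l$. Thus $\sup_jn_j\le C$. Finally, apply (6) with the least $l$ such that $2^{l\nu}\ge C_0\lambda$. This proves (ii) with $\kappa=d/\nu$. ∎

**Proof of part (ii) under (S).** We have $|\varphi_Q(\xi)-1|\le\sqrt{D_c}\,|\xi|$. Hence $S_Q$ is bounded below on a ball around the origin, uniformly in $Q$. It follows that
$$v(x):=k_Q(0)-k_Q(x)=\int(1-\cos\omega\cdot x)S_Q(\omega)\,d\omega\asymp|x|^2\qquad(|x|\le\sqrt d).$$
Suppose that $x\in I$ has $\Delta(x)\le\lambda4^{-j}$. Every maximizer $x'$ of $F+k_Q(\cdot-x_I)$ then satisfies
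$$v(x'-x_I)\le\lambda4^{-j}+v(x-x_I),$$
and so $|x'-x_I|\le C\sqrt\lambda\,2^{-j}$. By (T2),
$$\mathbb EN_j(\lambda4^{-j})\le\mathbb E\sum_{I\in\mathcal I_j}e^{F(x_I)}\mathbf 1\{|X-x_I|\le C\sqrt\lambda\,2^{-j}\}\le C\lambda^{d/2}\,\mathbb Ee^{\sup|f|}.$$
This proves (ii) with $\kappa=d/2$. ∎

### A.3 Proof of the Regret Bounds of SBO-TS

For a probability measure $\pi$ on $\mathcal X$ and an integer $M\ge1$, define
$$\mathsf m_{j,M}(\pi)=\sum_{I\in\mathcal I_j}\min\{\pi(I),1/M\}.$$
This quantity is at least $1/M$, and it is small when $\pi$ concentrates on few cells. Let $I(x)$ be the level-$j$ cell containing $x$.

**Lemma 2.** *Let $\pi$ be the conditional law of $X$ given a $\sigma$-field $\mathcal G$, and put $\rho=\mathbb E\int\Delta\,d\pi$.*

*(a) $\rho=\mathbb E\,W(X)$, where $W=F-\mathbb E[F\mid\mathcal G]$.*

*(b) $\mathbb E\,\mathsf m_{j,M}(\pi)\le\mathbb EN_j(\eta)/M+\rho/\eta$ for every $\eta>0$.*

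*(c) If events $E_I$ satisfy $\mathbb P(E_I\mid\mathcal G)\le1/M$ for all $I\in\mathcal I_j$, then $\mathbb P(E_{I(X)})\le\mathbb E\,\mathsf m_{j,M}(\pi)$.*

*Proof.* For (a), let $\mu=\mathbb E[F\mid\mathcal G]$. Then $\mathbb E\int F\,d\pi=\mathbb E\int\mu\,d\pi=\mathbb E\mu(X)$.

For (b), the cells counted by $N_j(\eta)$ contribute at most $N_j(\eta)/M$. The other cells have total mass at most $\pi(\Delta>\eta)\le\eta^{-1}\int\Delta\,d\pi$.

For (c), sum the inequalities $\mathbb P(X\in I,E_I\mid\mathcal G)\le\min\{\pi(I),1/M\}$ and take expectations. ∎

Now consider a block of rounds $t_0+1,\dots,t_0+n$ in which the algorithm uses one distribution $Q$, determined by $c_1,\dots,c_{t_0}$. **In Lemmas 3–6, all probabilities are conditional on these contexts.** They are independent of $f$, so $f$ retains its prior law and Proposition 1 applies to $Q$.

Write $\zeta=\zeta(Q)$. For $t$ in the block, let $\pi_t$ be the law of $X$ given $\mathcal D_{t-1}$, and put $W_t=F-\mathbb E[F\mid\mathcal D_{t-1}]$. Given $(f,\mathcal D_{t-1})$, the pair $(x_t,c_t)$ has law $\pi_t\otimes P$. By Lemma 2(a),
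$$\rho_t:=\mathbb E\Delta(x_t)=\mathbb E\int\Delta\,d\pi_t=\mathbb E\,W_t(X).\tag{7}$$

We first compare $W_t$ with its standard deviation.

**Lemma 3.** *For $I\in\mathcal I_j$, let*
$$Z_I=\sup_{x\in I}\frac{|W_t(x)|}{\|\Phi(x)\|_t+a_j}.$$
*Then $\mathbb P(Z_I>u\mid\mathcal D_{t-1})\le Ce^{-u^2/C}$ for all $u>0$.*

*Proof.* Given $\mathcal D_{t-1}$, the process $W_t$ has the law of $x\mapsto\mathsf g(\Lambda_t^{1/2}\Phi(x))$, where $\mathsf g$ is the isonormal Gaussian process on $\mathcal H$. Write $\Phi=\Pi_I\Phi+R_I$, where $\Pi_I$ projects onto $V_I$.

The vectors $\Lambda_t^{1/2}\Pi_I\Phi(x)$ lie in a space of dimension at most $q$ and have norm at most $\|\Phi(x)\|_t+Ca_j$. Their contribution to $Z_I$ is therefore at most $C$ times the length of a standard Gaussian vector in $\mathbb R^q$. The contribution of $R_I$ has the stated tail by Proposition 1(i), $\Lambda_t\preceq\mathrm{Id}$ and (T1). ∎

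To bound the standard deviation at $X$, we construct weights for (2). The construction combines barycentric spanners (Awerbuch and Kleinberg 2008) with the leave-one-out count familiar from sample compression.

**Lemma 4.** *For every $\pi$, $j$ and $M$, there are measurable functions $g:\mathcal X\to[0,1]$ and $w:\mathcal X^2\to[-M,M]$ such that, for all $x$,*
$$\int|w(x,x')|\,\pi(dx')\le q,\qquad\Big\|\int w(x,x')\Phi(x')\,\pi(dx')-g(x)\Phi(x)\Big\|\le Ca_j,$$
*and $\int(1-g)\,d\pi\le q\,\mathsf m_{j,M}(\pi)$.*

*Proof.* Take points $X_0,\dots,X_M$. In each cell $I$, consider the vectors $\Pi_I\Phi(X_i)$ with $X_i\in I$. Select indices whose vectors form a basis of their span with maximal volume, breaking ties uniformly at random. At most $q$ indices are selected per cell. By Cramer's rule, each vector in the cell is a combination of the selected ones with coefficients in $[-1,1]$.

If index $0$ is not selected, let $\theta_1,\dots,\theta_M$ be the coefficients of its vector, with zeros at unused indices. Otherwise set all $\theta_i=0$. Then $|\theta_i|\le1$ and $\sum_i|\theta_i|\le q$. When $0$ is not selected, the projections cancel, so
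$$\Big\|\sum_i\theta_i\Phi(X_i)-\Phi(X_0)\Big\|\le(q+1)Ca_j.$$
Now fix $X_0=x$, draw $X_1,\dots,X_M$ independently from $\pi$, and define
$$g(x)=\mathbb P(0\text{ is not selected}),\qquad w(x,x')=\sum_{i=1}^M\mathbb E[\theta_i\mid X_i=x'].$$
These are integrals against products of $\pi$, so they are also measurable in $\pi$. Taking expectations gives the first two claims.

If $X_0$ is also drawn from $\pi$, the indices are exchangeable. Hence
$$\int(1-g)\,d\pi=\frac{\mathbb E\,\#\{\text{selected indices}\}}{M+1}\le\frac q{M+1}\sum_I\min\{(M+1)\pi(I),1\}\le q\,\mathsf m_{j,M}(\pi).\qquad∎$$

**Lemma 5.** *Let $J$ be a set of $\tau\ge1$ rounds of the block, all earlier than $t$. Put $\bar m=\max_{s\in J}\mathbb E\,\mathsf m_{j,M}(\pi_s)$. With probability at least $1-C\bar m$,*
$$\|\Phi(X)\|_t\le C\big(a_j+\zeta+\sqrt{M/\tau}\,\log(2M)\big).$$

*Proof.* Since $\|\Phi(X)\|_t\le1$, we may assume $M\le\tau$. Apply Lemma 4 to each $\pi_s$, and write $g_s=g(X)$ and $w_s=w(X,x_s)$ for the resulting values. We have $\mathbb E(1-g_s)\le q\bar m$. By Markov's inequality, $\Gamma=\sum_{s\in J}g_s$ is at least $\tau/2$ with probability at least $1-2q\bar m$.

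In $\mathcal H\oplus\mathbb R^J$, let $U_s=w_s(k_{z_s},\sigma e_s)$, where the $e_s$ are the coordinate vectors. Put $\bar U_s=\mathbb E[U_s\mid f,\mathcal D_{s-1}]$.

The first component of $\bar U_s$ is $\int w(X,x')\Phi_P(x')\,\pi_s(dx')$. By Lemma 4, it is within $Ca_j+q\zeta$ of $g_s\Phi(X)$. The second components are orthogonal and have norm at most $\sigma q$. Therefore
$$\Big\|\sum_{s\in J}\bar U_s-(\Gamma\Phi(X),0)\Big\|\le C\tau(a_j+\zeta)+C\sqrt\tau.$$

Lemma 4 also gives $\|U_s\|\le CM$ and $\mathbb E[\|U_s\|^2\mid f,\mathcal D_{s-1}]\le CM$. Apply (T3) in the filtration generated by $f$ and the data. Since $M\le\tau$,
$$\Big\|\sum_{s\in J}(U_s-\bar U_s)\Big\|\le C\sqrt{\tau M}\log(2M)$$
except with probability at most $1/M\le\bar m$.

Identity (2) is deterministic, so we may insert the weights $w_s/\Gamma$ even though they depend on $f$. This gives
$$\|\Phi(X)\|_t\le\Gamma^{-1}\Big\|\sum_{s\in J}U_s-(\Gamma\Phi(X),0)\Big\|,$$
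and the lemma follows. ∎

The next lemma closes the argument within a block.

**Lemma 6.** *Let $b=1/(2\kappa+2)$. For $1\le i\le n$,*
$$\rho_{t_0+i}\le C(1+\sqrt n\,\zeta)^{1+1/b}\,i^{-1/2}.$$

*Proof.* Put $B=\max\{1,\max_{i\le n}\sqrt i\,\rho_{t_0+i}\}$. It is finite because $\rho_t\le2\mathbb E\sup|f|\le C$.

Fix $t=t_0+i$ with $i\ge2$. Let $\tau=\lfloor i/2\rfloor$ and $J=\{t-\tau,\dots,t-1\}$. Then $\rho_s\le B/\sqrt\tau$ for all $s\in J\cup\{t\}$.

For an integer $M\ge1$, put $\eta=\sqrt{M/\tau}$ and let $j$ be the least level with $a_j\le\eta$. We claim that
$$\mathbb EN_j(\lambda\eta)\le C\lambda^\kappa\qquad(\lambda\ge1).$$
For $j=0$ there is only one cell. For $j\ge1$ we have $\eta<a_{j-1}$, so $N_j(\lambda\eta)\le2^dN_{j-1}(\lambda a_{j-1})$ and Proposition 1(ii) applies.

Use Lemma 2(b) with threshold $M^b\eta$. Since $b\kappa-1=-\frac12-b$,
$$\mathbb E\,\mathsf m_{j,M}(\pi_s)\le CM^{b\kappa-1}+\frac{B/\sqrt\tau}{M^b\sqrt{M/\tau}}\le CBM^{-1/2-b}\qquad(s\in J\cup\{t\}).$$
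By Lemmas 2(c), 3 and 5, outside an event of probability at most $CBM^{-1/2-b}$ we have both
$$Z_{I(X)}\le C\log(2M),\qquad\|\Phi(X)\|_t+a_j\le C\big(\zeta+\sqrt{M/\tau}\,\log(2M)\big).$$
Consequently $Y=\sqrt\tau\,W_t(X)/(1+\sqrt n\,\zeta)$ satisfies
$$\mathbb P\big(Y>C\sqrt M\log^2(2M)\big)\le CBM^{-1/2-b}\qquad\text{for all }M\ge1.$$

Since $(\frac12+b)/(1+b)>\frac12$, we have $\sqrt M\log^2(2M)\le CM^{(1/2+b)/(1+b)}$. Thus $\mathbb P(Y>y)\le CBy^{-1-b}$ for all $y>0$, and
$$\mathbb EY\le\int_0^\infty\min\{1,CBy^{-1-b}\}\,dy\le CB^{1/(1+b)}.$$
By (7) and $\tau\ge i/3$,
$$\sqrt i\,\rho_{t_0+i}\le C(1+\sqrt n\,\zeta)B^{1/(1+b)}.$$
This also holds for $i=1$. Taking the maximum over $i$ gives $B\le C(1+\sqrt n\,\zeta)B^{1/(1+b)}$. Solving for $B$ proves the lemma. ∎

**Proof of Theorem 1.** Round 1 costs at most $C$. For a power of two $n$, rounds $n+1,\dots,2n$ form a block with $t_0=n$ and $Q=\hat P_n$. Like Huang et al., we compare the regret under $P$ with the regret under the reference distribution:
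$$r_t\le\Delta(x_t)+2\sup_{\mathcal X}|F_Q-F_P|.\tag{8}$$
By Lemmas 6 and 1, the expected regret of this block is at most
$$C\sqrt n\;\mathbb E\big(1+\sqrt n\,\zeta(\hat P_n)\big)^{1+1/b}+C\sqrt n\le C\sqrt n.$$
Summing over powers of two $n<T$ gives $\mathrm{BCR}(T)\le C\sqrt T$.

If $D_c=0$, then $Q=P$ in every round. Lemma 6 with $t_0=0$ and $\zeta=0$ gives $\mathbb E\,r_t\le C/\sqrt t$. ∎

**Proof of Theorem 2.** Under Assumption 1, the conclusion of Proposition 1(i) holds with $V_I=\operatorname{span}\{\Phi_Q(x_I)\}$ and $a_j=2^{-j\alpha}$. This is all that Lemma 3 uses.

Take the least $j$ with $a_j\le1/T$. There are at most $CT^{d/\alpha}$ cells, so $\mathbb E\max_IZ_I^2\le C\log(2T)$. Given the data, $X$ and $x_t$ have the same law. Thus (7) and the Cauchy–Schwarz inequality give, now without conditioning on the contexts,
$$\mathbb E\Delta(x_t)\le C\sqrt{\log(2T)}\,\big(\mathbb E\|\Phi_Q(x_t)\|_t^2+T^{-2}\big)^{1/2}.$$
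For $t\ge2$, Jensen's inequality and Lemma 1 give
$$\mathbb E\|\Phi_Q(x_t)\|_t^2\le2\mathbb E\|\Phi_P(x_t)\|_t^2+2\mathbb E\zeta(Q)^2\le2\mathbb E\|k_{z_t}\|_t^2+C/t.$$
Moreover, $\sum_{t\le T}\|k_{z_t}\|_t^2\le2\gamma_T/\log(1+\sigma^{-2})$ (Srinivas et al. 2010, Lemmas 5.3 and 5.4). Summing over $t$ with Cauchy–Schwarz bounds the contribution of the first term in (8) as claimed. By Lemma 1, the second term contributes at most $C\sqrt T$. ∎

### A.4 Proof of the Lower Bound

In this part $Q=P$, and constants may also depend on $P$. Put $\beta=\nu+D_c/2$ in case (b) and $\beta=\nu$ in case (c). In both cases $a(r)\asymp r^{-\beta}$. In (b) this follows from (4) and Plancherel's theorem, and in (c) from $|\varphi_P|=1$. Hence $S_P(\omega)\asymp\langle\omega\rangle^{-2\beta-d}$.

Call the problem *rough* if $\beta<2$, and *smooth* if $\beta>2$ or case (a) holds. In the smooth case, $S_P$ has a moment of order greater than four, so $F$ has $C^2$ paths. In all cases, $S$ and $S_P$ are bounded below near the origin.

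Let $\varepsilon=T^{-1/2}$. Choose $h=2^{-j}$ with $h^2\asymp\varepsilon$ in the smooth case and $h^\beta\asymp\varepsilon$ in the rough case. Let $e_1$ be the first coordinate vector of $\mathbb R^d$.

**Lemma 7.** *There are $p_0>0$ and $K<\infty$ such that, for all large $T$, the following hold together with probability at least $p_0$:*

- *$X+he_1\in\mathcal X$ and $\Delta(X+he_1)\le K\varepsilon$;*
- *in the smooth case, $|x-X|^2\le K\Delta(x)$ for all $x\in\mathcal X$.*

*Proof.* Let $o$ be the center of the cube. The function $k_P(\cdot-o)$ has its unique maximum at $o$. Adding a large multiple of it to $F$ therefore puts the maximizer within $1/4$ of $o$ with positive probability. By (T2),
$$2p_0:=\mathbb P(|X-o|\le1/4)>0.$$
On this event, for $h\le1/4$,
$$\Delta(X+he_1)\le\Delta(X+he_1)+\Delta(X-he_1)=|\nabla_h^2F(X)|,$$
where $\nabla_h^2g(x)=g(x+he_1)+g(x-he_1)-2g(x)$. It remains to show that $|\nabla_h^2F(X)|/\varepsilon$ is bounded in probability and that, in the smooth case, quadratic growth holds almost surely with a finite random constant.

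*Smooth case.* The first claim follows from the $C^2$ paths.

For the second, let $\Psi(x)=x\,\chi(\delta x)$, where $\chi$ is a real Schwartz function with $\chi(0)=1$ and compactly supported Fourier transform. For small $\delta>0$, the coordinates of $\Psi$ lie in the RKHS of $F$, and $|\Psi(x)-\Psi(x')|\ge|x-x'|/2$ on $\mathcal X$.

Call a continuous function $g$ regular if, for some $v\in\mathbb R^d$ and $0<K'<\infty$,
$$\max_{\mathcal X}(g+\theta\cdot\Psi)\le\max_{\mathcal X}g+\theta\cdot v+K'|\theta|^2\qquad\text{for all }\theta\in\mathbb R^d.$$
The left side is convex and Lipschitz in $\theta$. By Alexandrov's theorem it has a second-order expansion almost everywhere. Hence $g+\theta\cdot\Psi$ is regular for almost every $\theta$. Fubini's theorem and (T2) now show that $F$ is regular almost surely.

Optimizing over $\theta$ gives $\Delta(x)\ge|\Psi(x)-v|^2/(4K')$. Taking $x=X$ shows that $v=\Psi(X)$, which proves quadratic growth.

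*Rough case.* Write $F=\sum_{i=0}^jG_i$ as a sum of independent stationary fields. Their spectra are $|\omega|\le1$ for $i=0$, then $2^{i-1}<|\omega|\le2^i$ for $0<i<j$, and $|\omega|>2^{j-1}$ for $i=j$. Fix $i$. For $I\in\mathcal I_i$, define
$$Y_I=a_i^{-1}\sup_{x\in\mathbb R^d:\ \operatorname{dist}(x,I)\le2^{-i}}\big(|G_i(x)|+4^{-i}|\partial_1^2G_i(x)|\big),$$
omitting the derivative when $i=j$. By (T1) and the decay of $S_P$, we have $\mathbb P(Y_I>u)\le Ce^{-u^2/C}$. Put $Y=Y_{I(X)}$, using the cell of level $i$.

Apply Lemma 2 at level $i$, with $\mathcal G$ generated by the fields other than $G_i$. The $Y_I$ are independent of $\mathcal G$. Part (a) gives $\rho=\mathbb EG_i(X)\le a_i\mathbb EY$. Parts (b) and (c), with $\eta=M^ba_i$, and Proposition 1(ii) give
$$\mathbb P(Y>C\log(2M))\le C(1+\mathbb EY)M^{-b}\qquad(M\ge1).$$
Integrating yields $\mathbb EY\le C\log(2+\mathbb EY)$. Since $\mathbb EY$ is finite, it is at most $C$, uniformly in $i$ and $j$.

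Finally, $|\nabla_h^2G_i(X)|\le4\cdot4^{i-j}a_iY$. Because $\beta<2$,
$$\mathbb E|\nabla_h^2F(X)|\le C\sum_{i\le j}4^{i-j}2^{-i\beta}\le Ch^\beta\le C\varepsilon.\qquad∎$$

**Proof of Theorem 3.** Since $\mathrm{BCR}(T)\ge\mathrm{BCR}(1)=\mathbb E\max F>0$, it suffices to treat large $T$. Write $\mathrm{BCR}(T)=\delta\sqrt T$, and choose $\hat x$ uniformly from $x_1,\dots,x_T$. Markov's inequality gives
$$\mathbb P(\Delta(\hat x)>\varepsilon)\le\delta,\qquad\mathbb P\Big(\sum_{t\le T}\Delta(x_t)>\sqrt T\Big)\le\delta.\tag{9}$$
Let $A$ be the event of Lemma 7 with these two events removed. Then $\mathbb P(A)\ge p_0-2\delta$.

On $A$, one of the points $X$ and $X+he_1$, call it $x'$, satisfies $|e_1\cdot(x'-\hat x)|\ge h/2$ and $\Delta(x')\le K\varepsilon$. In the smooth case, we also have on $A$
$$\sum_{t\le T}|x_t-\hat x|^2\le4K\sqrt T.\tag{10}$$

We construct $\psi\in\mathcal H$, determined by $(\mathcal D_T,\hat x)$, such that
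$$\|\psi\|^2+\sigma^{-2}\sum_{t\le T}\psi(z_t)^2\le C\quad\text{always},\tag{11}$$
and such that $\bar\psi(x)=\int\psi(x,c)\,P(dc)$ satisfies
$$|\bar\psi(x')-\bar\psi(\hat x)|\ge(K+2)\varepsilon\quad\text{on }A.\tag{12}$$

*Smooth case.* Take a real Schwartz function $\chi$ with $\chi\ge1$ on $[-1,1]^D$ whose Fourier transform is supported in a ball where $S$ is bounded below. Such a function is obtained by dilation. If (10) fails, put $\psi=0$. Otherwise put
$$\psi(x,c)=2(K+2)\frac\varepsilon h\,\big(e_1\cdot(x-\hat x)\big)\,\chi(x-\hat x,c).$$
Then $\|\psi\|^2\le C\varepsilon^2/h^2\le C\varepsilon$, and (10) gives $\sum_t\psi(z_t)^2\le C\varepsilon\sqrt T=C$. Since $\bar\psi(\hat x)=0$ and $\chi\ge1$ on $[-1,1]^D$, (12) holds.

*Rough case.* Put
$$\psi(x,c)=(K+2)\,\varepsilon\,\chi_1((x-\hat x)/h)\,\chi_2(c).$$
Here $\chi_1$ is smooth, equals one at the origin and vanishes for $|x|\ge\frac12$. In case (b), $\chi_2$ is a fixed smooth compactly supported function equal to one on $\mathcal C$. In case (c), it is a smooth bump of height one and width $h$ centered at the atom.

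Under (M), the norm of $\mathcal H$ is equivalent to the Sobolev norm of order $\nu+D/2$. Scaling therefore gives $\|\psi\|^2\le C\varepsilon^2h^{-2\beta}\le C$ in both cases. Also $\sum_t\psi(z_t)^2\le CT\varepsilon^2=C$. Finally, $\bar\psi(\hat x)=(K+2)\varepsilon$ and $\bar\psi(x')=0$, so (12) holds.

By (12), on $A$ the point $\hat x$ is more than $\varepsilon$ below the maximum for at least one of $F+\bar\psi$ and $F-\bar\psi$. The left side of (11) is the squared norm of $\psi$ in the RKHS of the posterior given $(\mathcal D_T,\hat x)$. Apply (T2) to this posterior, and then use Jensen's inequality and (9). Each of the two events has probability at most $C\sqrt\delta$. Hence
$$p_0-2\delta\le2C\sqrt\delta,$$
so $\delta$ is bounded below by a positive constant independent of $T$ and of the algorithm. ∎
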